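# A REAL VARIABLE PROOF THAT POLYNOMIAL ESTIMATORS CONVERGE TO THE BAYES RULE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallant (1978) proved that the polynomials are complete in $L_2(\nu)$ when $\nu$ is a probability measure on $R^n$ whose moment generating function is finite near zero. He deduced that best polynomial estimators of a square integrable parametric function converge to the Bayes rule when the marginal distribution of the data is such a measure. A short proof is given here under the same hypothesis. It uses dominated convergence, the power series of the sine and the exponential, and the density of simple functions. It needs no complex analysis, no uniqueness theorem for a transform, and no Weierstrass theorem. The statistical consequences are derived in full. With normal errors, and under the same conditions, convergence in probability holds at every parameter value, whether or not that value is in the support of the prior.

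**Key Words:** Nonlinear regression; Explicit estimators; Bayes estimator; Completeness of polynomials; Moment generating function

## 1. Introduction

A Bayes rule in nonlinear regression seldom has a closed form, whereas the polynomial in the observations that has least average mean square error can be computed from moments. Gallant (1978) showed that this polynomial tends to the Bayes rule as its degree grows, provided the marginal distribution of the data has a moment generating function near zero. The substance of the result is his Theorem 3, which says that polynomials are complete for such a distribution. The rest is projection and a change of measure.

The customary proof of completeness has four steps. One takes a function orthogonal to the polynomials, shows that its Fourier transform is analytic in a strip, applies the identity theorem, and invokes Fourier uniqueness. Versions are found in Hewitt (1954), in Berg and Christensen (1981, Theorem 6), and, for $R^n$, in Dvurečenskij, Lahti, and Ylinen (2001, Theorem 2.1). Gallant's version uses Hartogs' theorem as well. The simplest complete versions known to the writer work along one line at a time, or continue the transform by repeated Taylor expansion as in Billingsley (1995, Theorem 30.1). These still rest on Fourier uniqueness.¹

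The proof reported here dispenses with all four steps. Notation is fixed in Section 2, the idea is explained in Section 3, and the statistical conclusions are drawn in Section 4. An example follows in Section 5, and the sources of the method are discussed in Section 6. Formal statements and proofs are in the Appendix, where the main result is Theorem 1.

## 2. The Setting of the Problem

The data $y=(y_1,\dots,y_n)'$ have distribution $\nu(\cdot\,|\gamma)$, where $\gamma$ lies in a subset $\Gamma$ of a Euclidean space and $\nu(A|\gamma)$ is measurable in $\gamma$ for each Borel set $A$.² In regression, $y=f(\theta)+e$ and $\gamma=(\theta',\sigma)'$, but this structure is not needed. A prior probability measure $\rho$ on $\Gamma$ determines a joint distribution $\mu$ for $(y,\gamma)$ and the marginal distribution

$$\nu(A)=\int_\Gamma \nu(A|\gamma)\,d\rho(\gamma).$$

The quantity to be estimated is $g^*(\gamma)$, with $g^*$ in $L_2(\rho)$. An estimator $g$ in $L_2(\nu)$ is judged by its average mean square error

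$$\mathrm{AMSE}(g)=\int [g(y)-g^*(\gamma)]^2\,d\mu(y,\gamma).$$

The Bayes rule $\tilde g(y)$ is the conditional expectation of $g^*(\gamma)$ given $y$. Let $Z_1,Z_2,\dots$ be a basis for the polynomials in $y$, and let $\hat g_m$ minimize AMSE over the span of $Z_1,\dots,Z_m$. The hypothesis under which $\hat g_m$ is studied is

$$\int e^{u'y}\,d\nu(y)<\infty\quad\text{for all $u$ in a neighborhood of zero.}\tag{M}$$

## 3. A Real Variable Derivation of Completeness

Let $V$ be the closure of the polynomials. Under (M), dominated convergence applied to Taylor series puts sinusoids of low frequency in $V$. This fact is hard to use as it stands, because nothing says that products of members of $V$ belong to $V$.

The remedy is to consider the bounded functions $h$ for which $hV\subset V$. These are closed under products by their very definition, and they are closed under bounded pointwise limits. The Taylor series argument is unaffected by an extra polynomial factor, so the low frequency sinusoids are among them.

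High frequencies are never needed, because $\sin(w/k)$ has the same sign as $w$ once $k$ is large. Indeed,

$$\lim_{k\to\infty}\exp\{-k\exp[-k^2\sin(w/k)]\}=\begin{cases}1,& w>0,\\ 0,& w\le 0.\end{cases}$$

This formula yields the indicators of half-spaces, and these yield the indicators of all Borel sets.

## 4. Statistical Interpretation of the Result

The estimator $\hat g_m$ is the orthogonal projection of $\tilde g$ on the span of $Z_1,\dots,Z_m$ (Theorem 2 of the Appendix). Under (M), therefore, it converges to $\tilde g$ in $L_2(\nu)$, and its average mean square error decreases to the least attainable value.

Convergence in probability carries over from $\nu$ to any sampling distribution $\nu(\cdot\,|\gamma_0)$ that is absolutely continuous with respect to $\nu$. Theorem 3 gives two conditions for this. The first is implied by the equicontinuity and support conditions of Gallant's Theorem 4. The second covers nondegenerate normal errors at every $\gamma_0$, with no continuity required of the response function.

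## 5. Example

Let $y=f(\theta)+e$, where $f$ is bounded and $e$ is normal with mean zero and covariance matrix $\sigma^2I$, $\sigma>0$. Then

$$\int e^{u'y}\,d\nu(y)=\int_\Gamma \exp[u'f(\theta)+\sigma^2u'u/2]\,d\rho(\gamma).$$

If the prior for $\sigma^2$ is exponential with rate $\lambda$, this is finite exactly when $u'u<2\lambda$. The moment generating function thus exists only locally, which is enough. For any $g^*$ in $L_2(\rho)$, $\hat g_m$ converges to $\tilde g$ in probability at every parameter value.

The same conclusion holds for a prior with finite support, such as the quadrature prior of Gallant's Table 1. With an inverted gamma prior for $\sigma$, condition (M) fails, as he notes, and no claim is made.

## 6. Discussion

The gain lies in how little must be known beforehand. A proof that cites the identity theorem and Fourier uniqueness can also be printed in a few lines, but those theorems then do the work. The proof of Theorem 1 supplies everything beyond the first facts of Lebesgue integration. It is the same in every dimension and in every $L_q$, $1\le q<\infty$, and it makes no use of duality.

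The ingredients have precedents.

- Passing from invariance under sinusoids to invariance under all bounded functions is the idea of Wiener's theorem on doubly invariant subspaces (Helson 1964).
- Summing a power series of small radius on a dense set of vectors is the idea of Nelson's (1959) analytic vectors.
- Reduction of an unbounded algebra to a bounded one belongs to the weighted approximation theory of Nachbin (1967). Cuchiero, Schmocker, and Teichmann (2023) carry out such a reduction with trigonometric functions and the Stone–Weierstrass theorem.
- The last paragraph of the proof is the usual monotone class reasoning, and the limit in Section 3 is akin to Kuhn's (1964) approximation of a step function.

What is offered as new is their combination into a proof that needs none of the theorems just named. The writer knows of no earlier appearance of it, although an argument so elementary may be folklore. No novelty is claimed for Theorem 1 as a statement, or for the routine arguments of Section A.2. Completeness is known under hypotheses weaker than (M); see de Jeu (2001) and, for quantitative results, Koehler and Wu (2025). Those extensions are not treated here.

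## Appendix: Theorems and Proofs

### A.1. A Real Variable Derivation of Completeness

**Theorem 1.** Let $\nu$ be a probability measure on $R^n$ satisfying (M), and let $1\le q<\infty$. Then the polynomials belong to $L_q(\nu)$ and are dense in it.

**Proof:** Write $|y|=\sum_j|y_j|$. Since $e^{a|y|}$ is at most the sum of the $2^n$ functions $e^{a(\pm y_1\pm\cdots\pm y_n)}$, (M) gives a $\delta>0$ with $e^{2\delta|y|}$ in $L_q(\nu)$. Every polynomial $P$ is bounded by a multiple of $e^{\delta|y|}$. Hence $P$ and $Pe^{\delta|y|}$ are in $L_q(\nu)$.

Let $V$ be the closure of the polynomials in $L_q(\nu)$. Call a bounded Borel function $h$ a *multiplier* if $hV\subset V$. Multiplication by a bounded function is continuous, so it is enough that $hP\in V$ for every polynomial $P$. Constants are multipliers, as are sums and products of multipliers. By dominated convergence, so is the pointwise limit of a uniformly bounded sequence of multipliers. In particular, summing the exponential series shows that $e^h$ is a multiplier whenever $h$ is.

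Fix $j$ and a real number $c$, put $w=y_j-c$, and let $k\ge1/\delta$. The partial sums $T_N$ of the Taylor series of $\sin(w/k)$ are polynomials in $y$, and

$$|PT_N|\le |P|\,e^{|w|/k}\le e^{\delta|c|}\,|P|\,e^{\delta|y|}.$$

By dominated convergence, $PT_N\to P\sin(w/k)$ in $L_q(\nu)$. Thus $\sin(w/k)$ is a multiplier, and therefore so is

$$h_k=\exp\{-k\exp[-k^2\sin(w/k)]\},\qquad 0<h_k<1 .$$

If $w\le0$, then for large $k$ one has $\sin(w/k)\le0$, whence $h_k\le e^{-k}\to0$. If $w>0$, then for large $k$ one has $\sin(w/k)\ge w/(2k)$, whence $h_k\ge\exp(-ke^{-kw/2})\to1$. So the indicator of $\{y:y_j>c\}$ is a multiplier.

The sets whose indicators are multipliers are closed under complements, finite intersections, and increasing countable unions. They therefore form a $\sigma$-algebra, which contains every set $\{y:y_j>c\}$ and hence every Borel set. Since $1\in V$, all simple functions are in $V$. These are dense, so $V=L_q(\nu)$. □

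Gallant's Theorem 3 is the case $q=2$, expressed as follows.

**Corollary 1.** Let (M) hold, let $\{Z_i\}$ be a basis for the polynomials, and let $v\in L_2(\nu)$. If $\langle v,Z_i\rangle=0$ for all $i$, then $v=0$ a.e. $\nu$. If $\{\varphi_i\}$ is obtained from $\{Z_i\}$ by the Gram–Schmidt process, with dependent terms deleted, then $\sum_i\langle v,\varphi_i\rangle\varphi_i$ converges to $v$ in $L_2(\nu)$.

**Proof:** A function orthogonal to a dense set is orthogonal to itself, which gives the first claim. For the second, choose a polynomial within $\epsilon$ of $v$. It lies in the span of finitely many $\varphi_i$. Every partial sum that includes those terms is the orthogonal projection of $v$ on a space containing the polynomial, and so is also within $\epsilon$ of $v$. □

### A.2. Statistical Interpretation of the Result

Norms are those of $L_2(\nu)$, and $\mathcal E_\gamma$ denotes expectation under $\nu(\cdot\,|\gamma)$.

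**Theorem 2.** Let $g^*\in L_2(\rho)$. For every $g\in L_2(\nu)$,

$$\mathrm{AMSE}(g)=\|g-\tilde g\|^2+\mathrm{AMSE}(\tilde g).\tag{1}$$

Let $z$ be an $m$-vector of functions in $L_2(\nu)$, and let $B$ be a matrix with $m$ rows. Among estimators $a'z$ with $a$ in the column space of $B$, AMSE is minimized by the orthogonal projection of $\tilde g$ on that class. This projection is $\hat a'z$, where, for any choice of generalized inverse,

$$\hat a=B(B'MB)^-B'b,\qquad M=\int_\Gamma\mathcal E_\gamma(zz')\,d\rho,\qquad b=\int_\Gamma g^*(\gamma)\,\mathcal E_\gamma(z)\,d\rho .$$

**Proof:** Since $\tilde g$ is a conditional expectation, $g^*-\tilde g$ is orthogonal in $L_2(\mu)$ to every square integrable function of $y$. This gives (1), so the minimizer is the projection. It also gives $b=\int z\tilde g\,d\nu$, while $M=\int zz'\,d\nu$. Hence $(B\alpha)'z$ is the projection exactly when $B'MB\alpha=B'b$. These equations are consistent because the projection exists, so $\alpha=(B'MB)^-B'b$ solves them. □

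**Corollary 2.** If $g^*\in L_2(\rho)$ and (M) holds, then $\hat g_m$ is a partial sum of the Fourier series $\sum_i\langle\tilde g,\varphi_i\rangle\varphi_i$. Moreover, $\|\hat g_m-\tilde g\|\to0$ and

$$\mathrm{AMSE}(\hat g_m)\downarrow \mathrm{AMSE}(\tilde g)=\min_{g\in L_2(\nu)}\mathrm{AMSE}(g).$$

**Proof:** Apply Theorem 2 with $z=(Z_1,\dots,Z_m)'$ and $B=I$. Then use Corollary 1 with $v=\tilde g$, and equation (1). □

**Theorem 3.** Let $\gamma_0\in\Gamma$, and suppose that one of the following holds.

(a) For each Borel set $A$, $\nu(A|\gamma)$ is continuous in $\gamma$ at $\gamma_0$; and every neighborhood of $\gamma_0$ has positive $\rho$-measure.

(b) For each $\gamma$, $\nu(\cdot\,|\gamma)$ has an everywhere positive Lebesgue density.

Then convergence in probability under $\nu$ implies convergence in probability under $\nu(\cdot\,|\gamma_0)$. In particular, if $g^*\in L_2(\rho)$ and (M) holds, then $\hat g_m\to\tilde g$ in probability, and hence in distribution, under $\nu(\cdot\,|\gamma_0)$.

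**Proof:** Suppose $\nu(A|\gamma_0)>0$. Then $\nu(A|\gamma)>0$ on a neighborhood of $\gamma_0$ in case (a). In case (b), $A$ has positive Lebesgue measure, so $\nu(A|\gamma)>0$ for all $\gamma$. In either case, integrating with respect to $\rho$ gives $\nu(A)>0$.

Thus the finite measure $\nu(\cdot\,|\gamma_0)$ is absolutely continuous with respect to $\nu$. Consequently $\nu(A_m)\to0$ implies $\nu(A_m|\gamma_0)\to0$, which is the first claim. The second follows from Corollary 2 and Chebyshev's inequality. □

Normal errors with covariance matrix $\sigma^2I$, $\sigma>0$, satisfy (b), so the equicontinuity asserted in Gallant's Theorem 5 is not required. It too follows from dominated convergence, by the argument of Scheffé (1947). If $f(\theta)$ is continuous, the normal density $p(y|\gamma)$ is continuous in $\gamma$, and

$$\sup_A|\nu(A|\gamma)-\nu(A|\gamma_0)|=\int[\,p(y|\gamma_0)-p(y|\gamma)\,]^+\,dy\to0\quad\text{as }\gamma\to\gamma_0,$$

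the integrand being dominated by $p(y|\gamma_0)$.

## Footnotes

1. One may instead cite the theorem that a distribution satisfying (M) is determined by its moments, but that theorem contains the same difficulty. Labouriau (2016) proposes a real variable argument on the line. Its last step, as printed, equates $\|f\|^2$ with $|\langle f,1\rangle|$, which is not valid. The natural repair is to invoke uniqueness of the Laplace transform.

2. Borel sets are used throughout. Passing to the completion of $\nu$ does not alter $L_q(\nu)$.
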